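\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dev}{dev}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[1]{\left\langle{#1}\right\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Robust Nonconvergence of the Hestenes-Stiefel Method and Sharpness of Hybrid Riemannian Conjugate Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the Hestenes-Stiefel and Polak-Ribi\`ere-Polyak methods with global minimization along each search curve fail to converge for an open set of objective functions and an open set of initial points.
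Hence, neither random initialization nor a generic perturbation of the objective function can replace the safeguard used in hybrid conjugate gradient methods.
The result holds in Euclidean space and on every complete Riemannian manifold, provided that the dimension is at least eight.
In particular, there is an open set of coercive polynomials on which the methods fail from every point of a prescribed ball.
We also prove that the lower truncation constant of the hybrid Dai-Yuan/Hestenes-Stiefel method cannot be relaxed, even for generic problems.
\end{abstract}

\section{Introduction}
This paper asks whether the safeguards in nonlinear conjugate gradient methods are needed for more than exceptional problems. The formulas of Hestenes and Stiefel (HS) \cite{hestenes1952} and of Polak, Ribi\`ere, and Polyak (PRP) \cite{polak1969} are efficient in practice, and they coincide when the line search is exact. In \cite{powell1984}, Powell showed that they can nevertheless cycle without approaching a stationary point. His examples motivated the truncated formulas that are in use today. Gilbert and Nocedal \cite{gilbert1992} proved convergence when the parameter is bounded in absolute value by the Fletcher-Reeves parameter. In \cite{dai2001}, Dai and Yuan proved convergence when its ratio to the Dai-Yuan (DY) parameter \cite{dai1999} lies in $[-\sigma,1]$, where $\sigma=(1-c_2)/(1+c_2)$ and $c_2$ is the second Wolfe constant.

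The Riemannian theory developed in the same way. Using the retractions and vector transports of \cite{absil2008}, Ring and Wirth \cite{ring2012} and Sato and Iwai \cite{sato2013} analyzed the Fletcher-Reeves method, and Sato \cite{sato2015} analyzed the DY method. Because the HS method may fail, Sakai and Iiduka \cite{sakai2020} truncated it to the interval of Dai and Yuan and proved global convergence of the resulting hybrid methods on manifolds. A general framework for these results is given in \cite{sato2022}.

Several counterexamples have been found since Powell's. In \cite{dai2002}, Dai gave a six-point cycle with Wolfe steps that applies to the HS and BFGS methods. Mascarenhas \cite{mascarenhas2004,mascarenhas2014} treated the BFGS method with exact line searches, and Dai \cite{dai2013} found a BFGS example whose objective function is a polynomial, although it is unbounded below. Recently, Diao \cite{diao2026} obtained an unbounded nonconvergent sequence for the HS and BFGS methods with arbitrary Wolfe constants. Each of these constructions prescribes one sequence of iterates and then fits a function to it. They leave open the possibility that the HS method converges from almost every initial point, or for generic objective functions, or for all coercive polynomials. In that case, its success in practice would have a simple explanation, and hybridization would guard only against negligible events.

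In this paper, we rule out all three possibilities for the exact line search, by which we mean global minimization along the search curve. The HS method fails on a set of pairs $(f,x_0)$ with nonempty interior (Theorem \ref{thm:main}), and this set contains an open set of polynomials (Theorem \ref{thm:poly}). To our knowledge, failure of the HS or PRP method with exact line search on such an open set was not known even in Euclidean space. The same construction shows that, if $\sigma$ in the hybrid method of \cite{dai2001,sakai2020} is replaced by any larger number, then there is an open set of problems on which the strong Wolfe conditions no longer ensure convergence.

We borrow from \cite{powell1984,dai2002} the picture of iterates that travel back and forth near a line. The new point is that their itinerary is not prescribed. The line search chooses among almost equal local minima, and we arrange for these choices to correct every small perturbation. The use of overlapping branches of a weakly expanding map to keep an open set of orbits bounded is familiar from expansions in noninteger bases \cite{renyi1957} and from blenders \cite{bonatti1996}, but we use no results from those works.

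The rest of the paper proceeds as follows. Section \ref{sec:RCG} defines the methods. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:poly} applies it to polynomials. Section \ref{sec:conclude} discusses its limits and some open questions.

\section{Riemannian Conjugate Gradient Methods}\label{sec:RCG}
Let $M$ be a Riemannian manifold, $R$ a smooth retraction, and $\mathcal{T}$ a smooth vector transport associated with $R$ (see \cite{absil2008}). Thus, $R_x(0_x)=x$, $\mathrm{D}R_x(0_x)$ is the identity, and $\mathcal{T}_\eta:T_xM\to T_{R_x(\eta)}M$ is a linear map that is the identity when $\eta=0_x$.

\begin{assumption}\label{as:geo}
For every nonzero $\eta\in T_xM$, the curve $\alpha\mapsto R_x(\alpha\eta)$, $\alpha\geq0$, traverses a geodesic with positive speed, and $\mathcal{T}_{\alpha\eta}(\eta)$ is a positive multiple of its velocity.
\end{assumption}

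This holds in $\real^n$. It holds on every complete manifold for the exponential map, with either its differential or parallel translation as $\mathcal{T}$. It also holds on the unit sphere $\mathbb{S}^n$ for $R_x(\eta)=(x+\eta)/\norm{x+\eta}$, with either the differentiated retraction or the orthogonal projection as $\mathcal{T}$.

For $f:M\to\real$, we write $g_k:=\grad f(x_k)$. A conjugate gradient method starts with $\eta_0=-g_0$ and computes
\begin{align}\label{eq:CG}
x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\mathcal{T}^{(k)}(\eta_k).
\end{align}
Here, $\mathcal{T}^{(k)}$ may be $\mathcal{T}_{\alpha_k\eta_k}$ or its scaled version \cite{sato2013}, which has the additional factor $\min\{1,\norm{\eta_k}/\norm{\mathcal{T}_{\alpha_k\eta_k}(\eta_k)}\}$. The DY and HS parameters are
\begin{align*}
\beta^{\mathrm{DY}}_{k+1}=\frac{\norm{g_{k+1}}^2}{\ip{g_{k+1},\mathcal{T}^{(k)}(\eta_k)}-\ip{g_k,\eta_k}},\quad
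\beta^{\mathrm{HS}}_{k+1}=\frac{\ip{g_{k+1},g_{k+1}-\mathcal{T}^{(k)}(g_k)}}{\ip{g_{k+1},\mathcal{T}^{(k)}(\eta_k)}-\ip{g_k,\eta_k}}.
\end{align*}

\begin{definition}[Truncated HS method]
Let $J\supset[0,1]$ be a closed interval. The method $\mathrm{HS}_J$ is \eqref{eq:CG} with $\beta_k=r_k\beta_k^{\mathrm{DY}}$, where $r_k$ is the point of $J$ nearest to $\beta_k^{\mathrm{HS}}/\beta_k^{\mathrm{DY}}$.
\end{definition}

The choice $J=\real$ gives the HS method, whereas $J=[0,1]$ and $J=[-\sigma,1]$ give the two hybrid methods of \cite{dai2001,sakai2020}.

Let $\phi_k(\alpha):=f(R_{x_k}(\alpha\eta_k))$. The strong Wolfe conditions with $0<c_1<c_2<1$ are
\begin{align}\label{eq:wolfe}
\phi_k(\alpha_k)\leq\phi_k(0)+c_1\alpha_k\phi_k'(0),\qquad|\phi_k'(\alpha_k)|\leq c_2|\phi_k'(0)|.
\end{align}
For the scaled differentiated retraction, \cite[Theorem 3.2]{sakai2020} states that \eqref{eq:wolfe} and $r_k\in[-\sigma,1]$ imply $\liminf_k\norm{g_k}=0$, provided that $f$ is smooth and bounded below and that the radial derivatives of $f\circ R_x$ satisfy a uniform Lipschitz condition.

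\begin{definition}[Exact line search]
A step size $\alpha\geq0$ is admissible if the geodesic arc $R_{x_k}([0,\alpha]\eta_k)$ is minimizing. The line search is exact if $\alpha_k$ is a global minimizer of $\phi_k$ over the admissible step sizes. Ties may be broken arbitrarily.
\end{definition}

Every $\alpha\geq0$ is admissible in $\real^n$, on Hadamard manifolds, and on $\mathbb{S}^n$ with the above retraction. If $\phi_k'(\alpha_k)=0$ for all $k$, then the denominator of $\beta_{k+1}^{\mathrm{HS}}$ equals $\norm{g_k}^2$, so the HS and PRP methods are identical.

We will use the normalization that underlies the convergence proofs in \cite{dai2001,sakai2020}. For a descent direction $\eta_k$, define
\begin{align*}
v_k:=\frac{\eta_k}{-\ip{g_k,\eta_k}},\qquad V_k:=\norm{v_k},\qquad
l_{k+1}:=\frac{\ip{g_{k+1},\mathcal{T}^{(k)}(\eta_k)}}{\ip{g_k,\eta_k}}.
\end{align*}
Suppose that $g_{k+1}\neq0$, $l_{k+1}<1$, and $1+(r_{k+1}-1)l_{k+1}>0$. Then \eqref{eq:CG} gives
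\begin{align*}
\ip{g_{k+1},\eta_{k+1}}=-\frac{1+(r_{k+1}-1)l_{k+1}}{1-l_{k+1}}\norm{g_{k+1}}^2<0.
\end{align*}
Hence, $\eta_{k+1}$ is a descent direction, and
\begin{align}\label{eq:v}
\begin{split}
v_{k+1}&=\xi_{k+1}\mathcal{T}^{(k)}(v_k)-(1-\xi_{k+1}l_{k+1})\frac{g_{k+1}}{\norm{g_{k+1}}^2},\\
\xi_{k+1}&:=\frac{r_{k+1}}{1+(r_{k+1}-1)l_{k+1}}.
\end{split}
\end{align}

\section{Robust Nonconvergence and Its Analysis}\label{sec:main}
\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $n=\dim M\geq8$ and let Assumption \ref{as:geo} hold. Let $c\in[0,1)$ and suppose that $\inf J<-(1-c)/(1+c)$. Then there exist a compact set $K\subset M$, a smooth function $f_*$ with compact sublevel sets and with $f_*\geq2$ outside $K$, a nonempty open set $U\subset M$, and constants $\tau,\bar c_1>0$ with the following property. Let $x_0\in U$, and let $f$ be any $C^2$ function such that
\begin{align}\label{eq:nbhd}
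\norm{f-f_*}_{C^2(K)}<\tau,\qquad f\geq1\ \text{ on }M\setminus K.
\end{align}
\begin{itemize}
\item[(i)] If $c=0$, then $\mathrm{HS}_J$ with exact line search is well defined, generates descent directions, and satisfies
\begin{align}\label{eq:fail}
\inf_{k\geq0}\norm{\grad f(x_k)}>0.
\end{align}
Its step sizes satisfy \eqref{eq:wolfe} for every $c_1\leq\bar c_1$ and every $c_2$.
\item[(ii)] If $c>0$, then there are step sizes, satisfying \eqref{eq:wolfe} with $c_2=c$ and every $c_1\leq\bar c_1$, for which $\mathrm{HS}_J$ generates descent directions and \eqref{eq:fail} holds.
\end{itemize}
\end{theorem}

Part (i) with $J=\real$ is the result for the HS and PRP methods. In that part, we have no control over the step sizes. Part (ii) shows that the endpoint $-\sigma$ in \cite[Theorem 3.2]{sakai2020} remains sharp for the truncated HS method if one asks for convergence only for generic $f$ and almost every $x_0$.

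We first describe the plan of the proof. The function $f$ will have seven local minima, called wells, on every geodesic close to a fixed segment. At each well, the gradient is large and transverse to the segment. If $V_k$ is large, then \eqref{eq:v} turns the search geodesic through an angle $O(1/V_k)$, possibly reversing its orientation. If $V_k$ grows geometrically, the total turning is small, and the iterates stay near the segment as long as some well ahead is lower than the current one.

The difficulty lies in this last condition. After multiplication by $V_k$, the heights of the wells obey a piecewise affine recurrence whose linear part is multiplication by $|\xi_k|$. Therefore, the growth of $V_k$ amplifies every perturbation of the heights, and no fixed itinerary can be stable. We make the two outer wells turning points and let the line search decide whether to visit or skip each of the other five. These decisions keep all six height differences bounded. Subsections \ref{sec:model} and \ref{sec:trap} prove this for the recurrence, with errors allowed at each step. Subsection \ref{sec:proof} shows that the method follows the recurrence.

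\subsection{A model with seven wells}\label{sec:model}
Let $I:=\{-3,\dots,3\}$, let $\delta>0$ be small, and set $\eps:=\delta^8$. In this subsection and the next, the constants in $O(\cdot)$ are absolute. We identify a sign $s\in\{+,-\}$ with $\pm1$ and use the constants
\begin{gather*}
\omega_0=1/\delta,\quad\omega_{\pm1}=3,\quad\omega_{\pm2}=1,\qquad
(b_1,b_2,b_3)=(16,6,0),\qquad(d_1,d_2)=(57,7),\\
\Lambda_+=5,\qquad\pi_+=0,\qquad
\Lambda_-=\frac1{2\delta}+5-\frac\delta6,\qquad\pi_-=-\frac1{4\delta}-\frac53+\frac\delta6.
\end{gather*}
We define positions $t_{-3}<\dots<t_3$ and a symmetric matrix $G=(G_{ij})_{i,j\in I}$, which will prescribe the inner products of the gradients at the wells. For $s=\pm$ and $p\in\{1,2\}$, let
\begin{gather*}
G_{jj}=\frac1{\eps\omega_j}\quad(|j|\leq2),\qquad G_{3s,3s}=1,\\
G_{s,2s}=3,\qquad G_{ps,3s}=2+\eps(\Lambda_s-\omega_p),\\
t_0=0,\qquad t_{3s}=s,\qquad t_{ps}=s\left(1-\delta^4b_p/G_{ps,3s}\right).
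\end{gather*}
With the notation $B_{ij}:=|t_i-t_j|G_{ij}$, we have
\begin{align}\label{eq:B1}
B_{ps,3s}=\delta^4b_p,\qquad B_{s,2s}=15\delta^4+O(\delta^{11}).
\end{align}
The remaining entries of $G$ are determined by requiring, for $p,q\in\{1,2\}$, that
\begin{align}\label{eq:B2}
\begin{split}
&B_{0,ps}=\delta^2,\qquad B_{0,3s}=\delta^2(1+\eps\pi_s),\qquad B_{3,-3}=2\delta^2,\\
&B_{p,-q}=2\delta^2-\delta^4(b_p+b_q),\\
&B_{3s,-ps}=2\delta^2-\delta^4b_p+\eps\delta^4(d_p-\Lambda_sb_p).
\end{split}
\end{align}
All off-diagonal entries of $G$ lie in $(0,3]$. For $i\neq j$, set $\xi_{ij}:=1-G_{ij}/G_{jj}$. Then
\begin{align}\label{eq:xi}
\tfrac34<\xi_{ij}<1\quad(|j|\leq2),\qquad\xi_{ps,3s}=-1-\eps(\Lambda_s-\omega_p)<-1.
\end{align}

\begin{definition}[Move]
A state is a triple $(i,s,z)$ consisting of a well $i\in I$, a direction $s=\pm$, and a vector of heights $z\in\real^I$, taken modulo constant vectors. The wells ahead are those $j$ with $s(j-i)>0$. A move selects a well $j$ of least height among the wells ahead and produces the state $(j,s',z')$, where $s'=s\sgn\xi_{ij}$ and
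\begin{align}\label{eq:move}
z'_m=|\xi_{ij}|z_m-s'(t_m-t_j)\frac{G_{mj}}{G_{jj}}+E_m,\qquad|E_m|\leq\eps^2\qquad(m\in I).
\end{align}
The errors $E_m$ and the resolution of ties are arbitrary. We call $z_i-z_j$ the drop of the move, and we call the second term in \eqref{eq:move} the tilt at $j$.
\end{definition}

The tilt at $j$ lowers each well $m$ ahead by $B_{mj}/G_{jj}$ and raises each well $m$ behind by $B_{mj}/G_{jj}$. A \emph{pass in direction $s$} is a sequence of moves from a state $(-3s,s,z)$ to the first arrival at the well $3s$. At the start of such a pass, we write $z=z^s+e$, where
\begin{align*}
z^s_0=z^s_{ps}=0,\qquad z^s_{-ps}=\delta^2-\delta^4b_p\qquad(p=1,2,3).
\end{align*}
We describe $e$, modulo constants, by the six coordinates
\begin{align*}
W_\pm:=\frac{e_{\pm2}-e_{\pm1}}{5\eps\delta^4},\qquad
Y_\pm:=\frac{e_{\pm3}-e_{\pm2}}{\eps\delta^4},\qquad
X_\pm:=\frac{e_0-e_{\pm3}}{\eps\delta}+\frac{\delta W_\pm}{3}.
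\end{align*}
Finally, let $\mathcal{K}$ be the set of all $(W,Y)\in[-2.5,8.5]\times[0.5,7.25]$ such that
\begin{align*}
W\leq0.5\ \Longrightarrow\ Y\leq5.5,\qquad\text{and}\qquad Y\leq3.5\ \Longrightarrow\ W\leq7.25.
\end{align*}

\subsection{Trapping analysis}\label{sec:trap}

\begin{lemma}\label{lem:pass}
Let $\delta$ be sufficiently small. Consider a state $(-3s,s,z)$ whose six coordinates have absolute value at most $20$, with $(W_s,Y_s)\in\mathcal{K}$ and $X_s\geq-0.9$. Then the following statements hold.
\begin{itemize}
\item[(a)] After at most four moves, the well $3s$ is reached from the well $s$ or $2s$, and the direction is reversed. Every drop is at least $\eps\delta^4/4$, all height differences are $O(\delta^2)$, and the product $\rho$ of the factors $|\xi_{ij}|$ is at least $1+\eps/2$.
\item[(b)] For $j=0,1,2$, let $\chi_j$ be $1$ if the well $js$ is visited and $0$ otherwise. Up to errors $O(\delta)$, we have $X_s\leq0$ if $\chi_0=1$, and $X_s\geq0$ if $\chi_0=0$. Up to errors $O(\delta^2)$, we have
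\begin{align*}
\begin{cases}
W_s\leq0&\text{if }(\chi_1,\chi_2)=(0,1),\\
W_s\geq0,\ Y_s\geq3&\text{if }(\chi_1,\chi_2)=(1,1),\\
W_s\geq0,\ Y_s\leq3&\text{if }(\chi_1,\chi_2)=(1,0).
\end{cases}
\end{align*}
\item[(c)] With $\kappa:=\delta^2/3$, the coordinates at the start of the next pass are
\begin{align*}
(W'_s,Y'_s)&=(W_s,Y_s)-\chi_1(9,3)-\chi_2(3,6)+O(\delta^2),\\
(W'_{-s},Y'_{-s})&=(W_{-s},Y_{-s})+(10,7)-\delta\chi_0(2,6)+O(\delta^2),\\
X'_s&=X_s+\chi_0-\delta\pi_s+O(\delta^3),\\
X'_{-s}&=X_{-s}-(1-\kappa)\chi_0+\delta\left(\tfrac{10}3-\Lambda_s-\pi_s\right)+O(\delta^3).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
The only properties of $\Lambda_\pm$ and $\pi_\pm$ that we use are $\Lambda_\pm\geq5$ and $\Lambda_\pm,\pi_\pm=O(1/\delta)$. By symmetry, we may therefore take $s=+$, and we write $\Lambda$ and $\pi$ for $\Lambda_s$ and $\pi_s$. We normalize $e$ so that $e=O(\eps\delta)$.

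First, we follow the moves. The wells $-3,-2,-1$ have heights $\delta^2+O(\delta^4)$, and the others have heights $O(\eps\delta)$. Moreover, $z_3>z_2$ because $Y_+\geq0.5$. Hence, the first move goes to $0$, $1$, or $2$, and its drop is at least $\delta^2/2$. Since $z_0-z_p=\eps\delta(X_++O(\delta))$ for $p=1,2,3$, the assertion on $\chi_0$ follows. The tilt at $0$ lowers each of the wells $1,2,3$ by $\eps\delta+O(\eps^2)$. Thus, the drop on leaving $0$ is $\eps\delta(X_++1+O(\delta))\geq\eps\delta/20$, and the differences among these three wells change only by $O(\eps^2)$.

Whether or not $0$ is visited, the next well is the lower of $1$ and $2$, as determined by the sign of $W_++O(\delta^2)$. By \eqref{eq:B1}, the tilt at $1$ lowers the wells $2$ and $3$ by $45\eps\delta^4$ and $48\eps\delta^4$, up to $O(\eps^2)$. Therefore, on leaving $1$, the heights satisfy
\begin{align*}
z_1-z_2=5\eps\delta^4(9-W_++O(\delta^2))\geq2\eps\delta^4,\qquad
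z_3-z_2=\eps\delta^4(Y_+-3+O(\delta^2)).
\end{align*}
This proves (b). The drop on leaving $2$ is $\eps\delta^4(6+3\chi_1-Y_++O(\delta^2))$. It is at least $\eps\delta^4/4$, because $Y_+\leq5.5$ if $\chi_1=0$ and $Y_+\leq7.25$ in any case. By \eqref{eq:xi}, the direction is reversed at $3$ and nowhere earlier.

Next, we compute $\rho$. A move from $-3$ to $0$ contributes the factor $1-\eps\delta+O(\eps^2)$. A move from $-3$ or $0$ to $p\in\{1,2\}$ contributes $1+O(\eps\delta^2)$. A move from $1$ to $2$ contributes $1-3\eps$, and a move from $p$ to $3$ contributes $1+\eps(\Lambda-\omega_p)$. With $N:=3\chi_1+\chi_2$, all routes thus give
\begin{align}\label{eq:rho}
\rho=1+\eps\left(\Lambda-N-\delta\chi_0+O(\delta^2)\right)\geq1+\eps/2.
\end{align}
Since every tilt is $O(\delta^2)$, this proves (a).

Finally, let $\hat z$ be the vector of heights just before the tilt at $3$ is added. Every partial product of the factors $|\xi_{ij}|$ is $1+O(\delta^7)$, whereas $e$ and the tilts at $0,1,2$ are $O(\eps\delta)$. Consequently,
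\begin{align*}
D_m:=\hat z_m-z_m=(\rho-1)z^+_m-\eps\sum_{j=0}^2\chi_j\omega_j\sgn(m-j)B_{mj}+O(\eps^2).
\end{align*}
Substituting \eqref{eq:B1}, \eqref{eq:B2}, and \eqref{eq:rho}, we obtain, for $q=1,2$,
\begin{align*}
D_2-D_1&=\eps\delta^4\left(-15N+O(\delta^2)\right),\\
D_3-D_2&=\eps\delta^4\left(-3\chi_1-6\chi_2+O(\delta^2)\right),\\
D_{-3}-D_{-q}&=(\rho-1+\eps N)\delta^4b_q+O(\eps^2)=\eps\delta^4b_q\left(\Lambda-\delta\chi_0+O(\delta^2)\right),\\
D_0-D_3&=\eps\delta\left(\chi_0+\delta N+O(\delta^3)\right),\\
D_0-D_{-3}&=-(\rho-1+\eps N)\delta^2-\eps\delta\chi_0+O(\eps\delta^4)\\
&=\eps\delta\left(-(1-\delta^2)\chi_0-\delta\Lambda+O(\delta^3)\right).
\end{align*}
The tilt at $3$ subtracts $B_{m3}$ from $\hat z_m$. By \eqref{eq:B1} and \eqref{eq:B2},
\begin{align*}
z^+_m-B_{m3}+\delta^2-z^-_m=
\begin{cases}
-\eps\delta^2\pi&(m=0),\\
\eps\delta^4(\Lambda b_q-d_q)&(m=-q,\ q=1,2),\\
0&\text{otherwise}.
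\end{cases}
\end{align*}
The new deviation $e'$ is the sum of this vector and $e+D$. Inserting it in the definitions of the coordinates, and using $(d_1-d_2)/5=10$ and $(b_1-b_2)/5=2$, gives (c).
\end{proof}

\begin{lemma}\label{lem:trap}
For every sufficiently small $\delta$, there is a vector $h^*\in\real^I$, whose unique smallest entry is $h^*_{-3}$, with the following property. If
\begin{align}\label{eq:start}
|z_m-(h^*_m-B_{m,-3})|\leq\eps^2\qquad(m\in I),
\end{align}
then every sequence of moves from $(-3,+,z)$ can be continued indefinitely, and each of its passes satisfies the hypotheses of Lemma \ref{lem:pass}.
\end{lemma}

\begin{proof}
Let $z^*=z^++e$ have the coordinates
\begin{align*}
X_+=0,\quad X_-=1,\quad(W_+,Y_+)=(5,5),\quad(W_-,Y_-)=(-5,-2),
\end{align*}
and set $h^*_m:=z^*_m+B_{m,-3}$. Then $h^*_m-h^*_{-3}$ equals $2\eps\delta^4$ for $m=-2$, $27\eps\delta^4$ for $m=-1$, $\eps\delta(3/4+O(\delta))$ for $m=0$, and $\delta^2+O(\delta^4)$ for $m>0$. All these numbers are positive. The error in \eqref{eq:start} changes the coordinates only by $O(\delta^4)$.

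A \emph{round} consists of a pass in direction $+$ followed by a pass in direction $-$. Define $Z:=(1-\kappa)X_++X_-$. We prove by induction that $(W_s,Y_s)\in\mathcal{K}$ at the start of each pass in direction $s$, and that
\begin{align}\label{eq:inv}
|X_+|\leq0.8,\qquad0.6-4\delta^2\leq Z\leq1.2
\end{align}
at the start of each round. These statements hold initially. In particular, $(W_-,Y_-)=(5,5)+O(\delta)$ after the first pass.

First, we consider $(W_s,Y_s)$. Lemma \ref{lem:pass} gives its increment between the starts of two consecutive passes in direction $s$. If we allow an error of $0.1$ in both (b) and (c), the possibilities are as follows:
\begin{center}
\small
\begin{tabular}{c|c|c|c}
$(\chi_1,\chi_2)$ & old value lies in & increment & new value lies in\\ \hline
$(0,1)$ & $[-2.5,0.1]\times[0.5,5.5]$ & $(7,1)$ & $[4.4,7.2]\times[1.4,6.6]$\\
$(1,1)$ & $[-0.1,8.5]\times[2.9,7.25]$ & $(-2,-2)$ & $[-2.2,6.6]\times[0.8,5.35]$\\
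$(1,0)$ & $[-0.1,7.25]\times[0.5,3.1]$ & $(1,4)$ & $[0.8,8.35]\times[4.4,7.2]$
\end{tabular}
\end{center}
All three rectangles in the last column are contained in $\mathcal{K}$. At the start of the intermediate pass, $|W_s|$ and $|Y_s|$ are less than $15$.

Next, we consider a round that starts with \eqref{eq:inv}. Lemma \ref{lem:pass} applies to its first pass. Let $\chi$ be the value of $\chi_0$ in that pass, and put $P:=X_++\chi$. Part (b) gives
\begin{align}\label{eq:P}
-O(\delta)\leq P\leq1+O(\delta).
\end{align}
At the start of the second pass, the two $X$-coordinates are $P+O(\delta^3)$ and $Z-P+O(\delta)\geq-0.9$. Thus, the lemma applies again. Let $\chi'$ be the value of $\chi_0$ in the second pass. Then
\begin{align}\label{eq:chi}
\chi'=1\ \Longrightarrow\ P\geq Z-O(\delta),\qquad\chi'=0\ \Longrightarrow\ P\leq Z+O(\delta).
\end{align}
By (c) and the values of $\Lambda_\pm$ and $\pi_\pm$, the whole round has the effect
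\begin{align*}
X_+^{\mathrm{new}}&=P-(1-\kappa)\chi'-\tfrac14+O(\delta^3),\\
X_-^{\mathrm{new}}&=X_--(1-\kappa)\chi+\chi'+\tfrac14-\tfrac\kappa2+O(\delta^3),
\end{align*}
and hence,
\begin{align}\label{eq:Z}
Z^{\mathrm{new}}=Z+\kappa\left(2\chi'-\tfrac14+O(\delta)\right).
\end{align}
By \eqref{eq:inv}--\eqref{eq:chi}, the value $X_+^{\mathrm{new}}$ lies, up to $O(\delta)$, in $[-0.65,-0.25]$ if $\chi'=1$ and in $[-0.25,0.75]$ if $\chi'=0$. This proves the first bound in \eqref{eq:inv}. By \eqref{eq:Z}, $Z$ changes by at most $\delta^2$ in a round. If $Z\geq1.1$, then \eqref{eq:P} and \eqref{eq:chi} force $\chi'=0$, so $Z$ decreases. This proves the upper bound on $Z$.

For the lower bound, consider four consecutive rounds that all start with $Z\leq0.7$. We claim that $\chi'=1$ in at least one of them. Otherwise, $P\leq0.7+O(\delta)$ in all four. In each of the last three, we have $X_+\geq-1/4-O(\delta)$, so $\chi=1$ would give $P\geq3/4-O(\delta)$, which is impossible. Therefore, $P$ decreases by $1/4+O(\delta^3)$ three times and ends below $-0.05+O(\delta)$. This contradicts \eqref{eq:P} and proves the claim. By \eqref{eq:Z}, $Z$ has a net increase over the four rounds.

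Now let $Z_\nu$ be the value of $Z$ at the start of round $\nu\geq0$. For $\nu<4$, we have $Z_\nu=1+O(\delta^2)$. For $\nu\geq4$, either $Z_{\nu-4}\geq0.6$, in which case $Z_\nu\geq0.6-4\delta^2$, or the claim applies and gives $Z_\nu>Z_{\nu-4}\geq0.6-4\delta^2$. The induction is complete.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G^c$ be the matrix obtained from $G$ by replacing $G_{3,3}$ and $G_{-3,-3}$ with $1+c$. Since $G_{3,-3}=\delta^2$ and $G_{jj}\geq\delta^{-7}$ for $|j|\leq2$, we have $G^c_{ij}/(G^c_{ii}G^c_{jj})^{1/2}\to0$ for $i\neq j$ as $\delta\to0$. Moreover, $|\xi_{ps,3s}|\to1$. We can thus fix $\delta$ so that Lemmas \ref{lem:pass} and \ref{lem:trap} hold, $G^c$ is positive definite, and
\begin{align}\label{eq:inJ}
\frac{c-|\xi_{ps,3s}|}{1+c}\in J\qquad(p=1,2,\ s=\pm).
\end{align}
From now on, constants may depend on $\delta$ and $c$.

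\medskip\noindent\emph{Step 1: Coordinates and the objective function.}
Take normal coordinates at a point of $M$, magnify them by $1/\lambda$, and multiply the metric by $\lambda^{-2}$. Multiplying the metric by a constant changes neither the iterates nor the line search conditions. As $\lambda\to0$, the metric tends to the Euclidean metric, $R_x(\eta)$ and $\exp_x(\eta)$ tend to $x+\eta$, and $\mathcal{T}_\eta$ tends to the identity. These limits hold with all derivatives on bounded sets. Let $K$ be the closed coordinate ball of radius $3$. For small $\lambda$, geodesic arcs of length at most $9$ that start in $K$ are minimizing, and longer minimizing arcs that start in $K$ end outside $K$.

Write points as $(t,y)\in\real\times\real^{n-1}$, and let $\partial_t:=(1,0)$. Since $n-1\geq7$, there are vectors $a_m\in\real^{n-1}$, $m\in I$, whose Gram matrix is $G^c$. We identify $a_m$ with $(0,a_m)$. Choose smooth functions $w:\real\to[0,\infty)$ and $a:\real\to\real^{n-1}$ such that $w$ vanishes exactly at the points $t_m$,
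\begin{align*}
w''(t_m)>0,\qquad a(t_m)=a_m,\qquad(w(t),a(t))=(2,0)\quad(|t|\geq3/2).
\end{align*}
Let $\psi$ be a smooth function supported in the unit ball of $\real^{n-1}$ and equal to $1$ near $0$. Define
\begin{align*}
f_0(t,y):=2+\psi(y)\left(w(t)-2+a(t)^\top y\right).
\end{align*}
Then $f_0(t,0)=w(t)$, the Euclidean gradient of $f_0$ at $(t_m,0)$ is $a_m$, and $f_0-2$ is supported in the interior of $K$. Let $F$ be a smooth function, also supported in the interior of $K$, that equals $h^*_m$ near $(t_m,0)$ and equals $-t$ near $x_*:=(-2,0)$. For a small $\theta>0$ to be chosen below, extend $f_0+\theta F$ to $M$ by the value $2$. We obtain $f_*$ by adding a smooth nonnegative proper function that vanishes on $K$.

\medskip\noindent\emph{Step 2: Heights of the wells.}
A geodesic $\gamma$ close to the $t$-axis crosses $\{t=0\}$ at a point near $0$, and one of its two unit tangent vectors there is near $\partial_t$. Let $\dev(\gamma)$ be the distance of this point and vector from $(0,\partial_t)$. Suppose that $f\geq1$ outside $K$ and that
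\begin{align}\label{eq:D1}
\lambda\leq\Delta,\qquad\norm{f-f_0}_{C^2(K)}\leq\Delta.
\end{align}
Below, $o(1)$ denotes a quantity that tends to zero as $\Delta\to0$, uniformly over all such $f$ and $\lambda$, over all geodesics with $\dev(\gamma)=O(\Delta)$, and in the iteration number.

Inside $K$, the restriction of $f$ to such a geodesic is $C^2$-close to $w$. Fix disjoint closed intervals around the points $t_m$ on which $w''>0$. Over the $m$th interval, $f|_\gamma$ has a unique minimizer $p_m(\gamma)=(t_m,0)+o(1)$, and its second derivative lies between two positive constants. We set $h_m(\gamma):=f(p_m(\gamma))=o(1)$. Outside these intervals, $f|_\gamma$ is bounded below by a positive constant. Note that $h_m(\gamma)$ does not depend on the base point or the orientation of $\gamma$.

Let $x=(t_j,0)+o(1)$ and $u=s'\partial_t+o(1)$, and let $\gamma_u(q):=\exp_x(qu)$. By the implicit function theorem, the parameter $q_m(u)=s'(t_m-t_j)+o(1)$ of the point $p_m(\gamma_u)$ is a $C^1$ function of $u$. The $q$-derivative of $f(\exp_x(qu))$ vanishes at $q_m(u)$. Therefore,
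\begin{align}\label{eq:dh}
\begin{split}
\mathrm{D}_uh_m(\gamma_u)[\zeta]&=\mathrm{D}f(p_m)\bigl[\mathrm{D}\exp_x(q_mu)[q_m\zeta]\bigr]\\
&=s'(t_m-t_j)a_m^\top\zeta+o(1)\norm{\zeta}.
\end{split}
\end{align}

\medskip\noindent\emph{Step 3: One iteration is one move.}
Let $\gamma_k$ be the geodesic through $x_k$ in the direction $\eta_k$, and set $z^{(k)}_m:=V_kh_m(\gamma_k)$. In addition to \eqref{eq:D1}, suppose that
\begin{gather}
\norm{x_0-x_*}\leq\Delta,\qquad\norm{v_0/V_0-\partial_t}\leq\Delta,\qquad\max_m|z_m^{(0)}-h_m^*|\leq\Delta,\label{eq:D2}\\
\dev(\gamma_\nu)\leq\Delta,\qquad1/V_\nu\leq\Delta\qquad(0\leq\nu\leq k).\label{eq:D3}
\end{gather}
If $k\geq1$, we also assume inductively that the iterates $x_1,\dots,x_k$ have followed a sequence of moves as in Lemma \ref{lem:trap}. More precisely, the current state is $(i,s,z^{(k)})$, where $x_k=(t_i,0)+o(1)$, the direction $\eta_k$ is a descent direction, and $v_k/V_k=s\partial_t+o(1)$.

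For $k=0$, all seven wells are on the search curve, and the lowest is $j=-3$ by \eqref{eq:D2}. For $k\geq1$, the search curve meets only the wells ahead and a part of the well $i$. If $j$ is a lowest well ahead, then Lemmas \ref{lem:pass} and \ref{lem:trap} give
\begin{align}\label{eq:drop}
h_j(\gamma_k)\leq h_i(\gamma_k)-\frac{\eps\delta^4}{4V_k}\leq f(x_k)-\frac{\eps\delta^4}{4V_k}.
\end{align}
In both cases, the possible results of the exact line search are precisely the points $p_j(\gamma_k)$ for the lowest wells $j$ ahead. Fix such a $j$, and define $\bar l$, $\bar r$, and $\bar\xi$ by the following table:
\begin{center}
\begin{tabular}{l|c|c|c}
 & $\bar l$ & $\bar r$ & $\bar\xi$\\ \hline
$k=0$ & $-c$ & $1$ & $1$\\
$k\geq1$, $|j|\leq2$ & $0$ & $\xi_{ij}$ & $\xi_{ij}$\\
$k\geq1$, $|j|=3$ & $c/|\xi_{ij}|$ & $(c-|\xi_{ij}|)/(1+c)$ & $\xi_{ij}$
\end{tabular}
\end{center}
In the last row, $\xi_{ij}<-1$ and $1+(\bar r-1)\bar l=(|\xi_{ij}|-c)/((1+c)|\xi_{ij}|)$. It follows that every row satisfies $|\bar l|\leq c$, $\bar r\in J$, and
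\begin{align}\label{eq:bar}
1+(\bar r-1)\bar l>0,\qquad\bar\xi=\frac{\bar r}{1+(\bar r-1)\bar l},\qquad\frac{1-\bar\xi\bar l}{G^c_{jj}}=\frac1{G_{jj}}.
\end{align}

We take $x_{k+1}$ in the well $j$ with $\phi_k'(\alpha_k)=\bar l\phi_k'(0)$. When $c=0$, this is the exact line search. In general, the initial slope of $f$ per unit length along $\gamma_k$ is $-1/V_k$, and the search curve has speed $(1+o(1))\norm{\eta_k}$ in $K$. By the intermediate value theorem, such a point exists within distance $O(1/V_k)$ of $p_j(\gamma_k)$, and $f(x_{k+1})=h_j(\gamma_k)+O(V_k^{-2})$. By \eqref{eq:drop}, or by $f(x_0)\geq1$ when $k=0$,
\begin{align*}
f(x_k)-f(x_{k+1})\geq\frac{\eps\delta^4}{8V_k},\qquad\text{whereas}\qquad
\alpha_k|\phi_k'(0)|=\frac{\alpha_k\norm{\eta_k}}{V_k}\leq\frac3{V_k}.
\end{align*}
Thus, \eqref{eq:wolfe} holds for $c_1\leq\bar c_1:=\eps\delta^4/24$ and $c_2\geq c$.

We have $x_{k+1}=(t_j,0)+o(1)$ and $g_{k+1}=a_j+o(1)$. Moreover, $g_k=a_i+o(1)$ for $k\geq1$, and $\norm{g_0}=1/V_0=o(1)$. Hence,
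\begin{align*}
\frac{\beta^{\mathrm{HS}}_{k+1}}{\beta^{\mathrm{DY}}_{k+1}}=1-\frac{\ip{g_{k+1},\mathcal{T}^{(k)}(g_k)}}{\norm{g_{k+1}}^2}=\bar r+o(1).
\end{align*}
Since $\bar r\in J$, we get $r_{k+1}=\bar r+o(1)$. By Assumption \ref{as:geo}, $\mathcal{T}^{(k)}(\eta_k)$ is the velocity of the search curve multiplied by a scalar $1+o(1)$. Therefore, $l_{k+1}=\bar l+o(1)$, and $\mathcal{T}^{(k)}(v_k)$ is exactly tangent to $\gamma_k$. By \eqref{eq:v} and \eqref{eq:bar}, $\eta_{k+1}$ is a descent direction and
\begin{align}\label{eq:newv}
v_{k+1}=V'u-\left(\frac{a_j}{G_{jj}}+o(1)\right),\qquad V'=(|\bar\xi|+o(1))V_k.
\end{align}
Here, $u=s'\partial_t+o(1)$ is a unit tangent vector of $\gamma_k$ at $x_{k+1}$, where $s'=+$ for $k=0$ and $s'=s\sgn\xi_{ij}$ for $k\geq1$.

In particular, $V_{k+1}=(1+o(1))V'$. Integrating \eqref{eq:dh} along the segment from $u$ to $v_{k+1}/V'$ gives
\begin{align*}
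h_m(\gamma_{k+1})=h_m(\gamma_k)-\frac1{V'}\left(s'(t_m-t_j)\frac{G_{mj}}{G_{jj}}+o(1)\right).
\end{align*}
We multiply this by $V_{k+1}$. Since the differences of the entries of $z^{(k)}$ are bounded, we obtain, modulo constant vectors,
\begin{align*}
z^{(k+1)}_m=|\bar\xi|z^{(k)}_m-s'(t_m-t_j)\frac{G_{mj}}{G_{jj}}+o(1).
\end{align*}
Now fix $\Delta$ so small that all the preceding estimates hold, this relation implies \eqref{eq:start} for $k=0$ and \eqref{eq:move} for $k\geq1$, and
\begin{align}\label{eq:growth}
V_{k+1}\geq(1-\eps^2)|\bar\xi|V_k,\qquad\norm{g_{k+1}}\geq1/2.
\end{align}
The last inequality is possible because $\norm{a_j}\geq1$.

\medskip\noindent\emph{Step 4: Closing the induction.}
It remains to verify \eqref{eq:D3} for $k+1$ and to choose the initial data. By \eqref{eq:xi}, \eqref{eq:growth}, and Lemma \ref{lem:pass}(a), each iteration multiplies $V_\nu$ by at least $1/2$. Each completed pass has at most four iterations and multiplies it by at least $(1-\eps^2)^4(1+\eps/2)\geq1+\eps/4$. Hence, $\sum_{\nu\leq k+1}1/V_\nu=O(1/V_0)$.

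By \eqref{eq:newv}, the unoriented geodesics $\gamma_\nu$ and $\gamma_{\nu+1}$ meet in $K$ at an angle $O(1/V_\nu)$. Since geodesics depend smoothly on their initial data, $\dev(\gamma_{\nu+1})\leq\dev(\gamma_\nu)+O(1/V_\nu)$. Thus, there is a constant $C\geq1$, independent of $k$, $\theta$, $\lambda$, $f$, and $x_0$, such that
\begin{align}\label{eq:close}
1/V_{k+1}\leq C/V_0,\qquad\dev(\gamma_{k+1})\leq\dev(\gamma_0)+C/V_0.
\end{align}

Choose $\theta$ with $C\theta\leq\Delta/4$ and $\theta\norm{F}_{C^2(K)}\leq\Delta/2$. For the Euclidean metric, $f=f_*$, and $x_0=x_*$, we have $\eta_0=\theta\partial_t$. In that case, $\gamma_0$ is the $t$-axis, $V_0=1/\theta$, and $z^{(0)}=h^*$. These quantities depend continuously on the metric, on $f\in C^2(K)$, and on $x_0$. We can therefore choose $\lambda$, $\tau$, and a neighborhood $U$ of $x_*$ such that \eqref{eq:nbhd} and $x_0\in U$ imply \eqref{eq:D1}, \eqref{eq:D2}, $\dev(\gamma_0)\leq\Delta/2$, and $C/V_0\leq\Delta/2$. Then \eqref{eq:D3} holds for $k=0$, and \eqref{eq:close} propagates it to every $k$. Finally, \eqref{eq:growth} and $g_0\neq0$ give \eqref{eq:fail}.
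\end{proof}

\section{Polynomial Objective Functions}\label{sec:poly}
Many Riemannian optimization problems, including all the test problems in \cite{sakai2020}, have polynomial objective functions. As Mascarenhas \cite{mascarenhas2014} explains, it is hard to obtain an analytic counterexample with bounded sublevel sets by interpolating a prescribed sequence. Because Theorem \ref{thm:main} is stable under perturbation, we can use approximation instead.

\begin{theorem}\label{thm:poly}
Let $n\geq8$.
\begin{itemize}
\item[(i)] For every bounded set $\Omega\subset\real^n$, there are an integer $d$ and a nonempty open subset of the space of polynomials of degree at most $d$ with the following property. Each $f$ in this subset is coercive, and the HS and PRP methods with exact line search satisfy \eqref{eq:fail} for every $x_0\in\Omega$.
\item[(ii)] On $\mathbb{S}^n$, under Assumption \ref{as:geo}, the same methods satisfy \eqref{eq:fail} for a nonempty open set of polynomials of some bounded degree and a nonempty open set of initial points.
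\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $c=0$ and $J=\real$. Part (ii) follows because polynomials are dense in $C^2(\mathbb{S}^n)$.

For (i), let $K$ be contained in the ball $\norm{x}\leq A$. Choose a polynomial $Q_0$ whose $C^2$-distance from $f_*$ on the ball $\norm{x}\leq A+2$ is less than $\min\{\tau/3,1/2\}$. For an even integer $d>\deg Q_0$, set
\begin{align*}
Q(x):=Q_0(x)+\left(\frac{\norm{x}}{A+1}\right)^d.
\end{align*}
If $d$ is large, the added term has norm less than $\tau/3$ in $C^2(K)$ and exceeds $|Q_0(x)|+3/2$ for $\norm{x}\geq A+2$. Hence, $Q\geq3/2$ outside $K$. Since the leading form of $Q$ is positive definite, $(Q(x)-1)/(1+\norm{x})^d$ has a positive lower bound outside $K$. Consequently, all polynomials of degree at most $d$ with coefficients close to those of $Q$ are coercive and satisfy \eqref{eq:nbhd}. The methods are invariant under translations and dilations of $\real^n$, and one such change of variables maps a ball in $U$ onto a ball containing $\Omega$.
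\end{proof}

On these same polynomials, convergence is restored either by truncating the parameter or by using a more local line search. The next proposition is essentially known. Part (i) is due to Gilbert and Nocedal \cite{gilbert1992}, and part (ii) combines an argument of Powell \cite{powell1977} with one in \cite[Chapter 14]{ortega1970}. We include the proof for comparison.

\begin{proposition}\label{prop:conv}
Let $f$ be a coercive polynomial on $\real^n$. From every initial point, each of the following methods either reaches a stationary point or satisfies $\liminf_k\norm{g_k}=0$:
\begin{itemize}
\item[(i)] $\mathrm{HS}_J$ with $J\subset[-1,1]$ and exact line search;
\item[(ii)] the HS method, with $\alpha_k$ equal to the first local minimizer of $\phi_k$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\inf_k\norm{g_k}>0$. The iterates are bounded. Let $L\geq\sup_k\norm{g_k}$ be a Lipschitz constant of $\nabla f$ on a ball containing all points within distance $1$ of the iterates.

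In case (i), a step of length $1/(LV_k)\leq1$ reduces $f$ by at least $1/(2LV_k^2)$, so $\sum_kV_k^{-2}<\infty$. On the other hand, \eqref{eq:v} with $l_{k+1}=0$ gives $V_{k+1}^2\leq V_k^2+\norm{g_{k+1}}^{-2}$. Thus, $V_k^2=O(k)$, which is a contradiction.

In case (ii), $f$ is nonincreasing along each segment $[x_k,x_{k+1}]$. If the lengths of these segments did not tend to zero, then $f$ would be constant on a nondegenerate limiting segment. It would then be constant on a line, contrary to coercivity. Hence, $g_{k+1}-g_k\to0$, so $\beta_k\to0$ and $\{\eta_k\}$ is bounded. This gives the contradiction $\norm{g_k}^2=\ip{g_{k+1}-g_k,\eta_k}\to0$.
\end{proof}

The proof of Theorem \ref{thm:poly} applies whenever $\inf J<-1$. Thus, for $J=[-\mu,1]$, exact line search, and $n\geq8$, there is a sharp dichotomy. If $\mu\leq1$, the method converges for every coercive polynomial and every initial point. If $\mu>1$, it fails on an open set of both.

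\section{Conclusion and Future Work}\label{sec:conclude}
We proved that nonconvergence of the HS and PRP methods with exact line search can persist under all small perturbations of the objective function and the initial point, both in Euclidean space and on Riemannian manifolds. We also showed that the lower truncation constant of the hybrid methods is sharp even for generic problems.

The results concern exact arithmetic, and the constant $\bar c_1$ that our proof provides is very small. The line search must be able to pass over local minimizers, as Proposition \ref{prop:conv}(ii) shows for polynomials. We do not know the least dimension in which robust failure occurs. It also remains open whether the upper endpoint of $[-\sigma,1]$ is sharp in the same generic sense for the truncated HS method, and whether the BFGS method with exact line search can fail on an open set of problems.

\end{document}
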